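# The Sample Complexity of Local Structure: Feature Selection by Nearest-Neighbor Graphs under Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unsupervised feature selection methods reward features that vary little along a nearest-neighbor graph, although the graph may be computed almost entirely from noise. We determine how many samples such a graph needs to reveal a dependence between features. We consider $d$ bounded, standardized features that form independent groups of bounded size, a fixed fraction being single features with regular densities. The number of neighbors is fixed, and the sample size $n$ is polynomial in $d$.

Let $a$ be the lowest degree of a polynomial in the other features that is correlated with a given feature. We prove that the expected correlation of this feature along the graph built without it is asymptotic to an explicit positive multiple of $(\log n/d)^{a/2}$. For the Euclidean graph we obtain a Gaussian limit and find, with its exact constant, the sample size $\Theta(d^a/\log^{a-1}d)$ at which the feature overtakes all noise features. For pure interactions among otherwise i.i.d. features, no statistic of the graph and the feature improves this rate under any permutation-invariant dissimilarity, provided the vertex degrees have a bounded $a$-th moment. The inner-product graph satisfies this condition and attains the bound.

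## 1. Introduction

High-dimensional data often contain a few informative features among many irrelevant ones. Without labels, relevance must be judged from the structure of the data. Global criteria use covariances or reconstruction errors, while local criteria use a graph that joins each sample to its nearest neighbors. Zhou, Xu, Cheng, Fang and Pedrycz [1] combine the two, on the premise that local structure carries information that global structure misses.

This premise faces a circularity. The graph is built before the irrelevant features are removed. When they are numerous, they determine almost every edge, and neighbors are barely closer than random pairs [2]. It is therefore unclear whether the graph contains usable nonlinear information at any sample size short of exponential.

We answer this question under the model of independent feature groups in Assumption 1, with a fixed number of neighbors and polynomially many samples. The contributions are as follows.

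1. We compute the correlation of a variable along the graph for dependence of every polynomial order $a$. The leading term is explicit and positive, and for the Euclidean graph the fluctuations are Gaussian. This also gives the exact limiting power of the nearest-neighbor two-sample test against alternatives in a bounded number of coordinates.
2. We score each feature on the graph built from the other features. For the Euclidean graph, selection by this score has a sharp threshold at an explicit sample size $n_*=\Theta(d^a/\log^{a-1}d)$.
3. For i.i.d. features, we bound the information that a neighbor graph carries about an interaction. The bound holds for every dissimilarity that treats the features symmetrically. Among graphs whose degrees have a bounded $a$-th moment, it shows that the rate above is optimal for pure interactions, whatever statistic is used.

#### Organization and notation

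Sect. 2 reviews related studies, and Sect. 3 introduces the model and the score. Sect. 4 states the results, Sect. 5 gives examples, and Sect. 6 concludes. The proofs are in the appendices.

Limits are taken as $d\to\infty$. Positive constants $c,C$ depend only on fixed parameters and may change from line to line.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $n,\ d,\ m$ | Numbers of samples, features and neighbors |
| $X$ | Data matrix, with rows $p_i$ and columns $x_j$ |
| $\Sigma$ | Covariance matrix of a sample |
| $N(i)$ | The $m$ nearest neighbors of sample $i$, excluding $i$ |
| $\deg_i$ | In-degree plus out-degree of vertex $i$ |
| $z^{\otimes k}$ | The $k$-th tensor power of $z$ |
| $\Phi$ | Standard normal distribution function |

## 2. Related Studies

#### Locality preserving feature selection

The Laplacian score [3] and the model of [1] evaluate features by quadratic forms on a neighbor graph. Lindenbaum et al. [4] show how nuisance features damage this graph. Their condition for keeping neighbors within their clusters allows $O(r^4)$ nuisance features at cluster separation $r$. In our regime the separation is bounded and $d$ diverges. Rajabinasab et al. [5] report that established selection methods often fail to beat random selection.

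#### Nearest-neighbor statistics

Comparing a variable across neighbors is the basis of the two-sample test of Schilling [6] and Henze [7], the residual variance estimator of Devroye et al. [8], and the dependence coefficient of Azadkia and Chatterjee [9]. Our score is the product statistic of [8], with $m$ neighbors, applied to each feature in turn. The contribution here is its high-dimensional analysis.

Bhattacharya [10] and Kanekar [11] find detection thresholds for the two-sample test in fixed dimension. Chen [12] studies how dimension affects its response to scale changes. A particular difficulty in high dimension is the presence of hubs, that is, vertices of very large in-degree [13].

#### Other related works

The closest result is that of Yan and Zhang [14], who show that kernel two-sample tests detect higher moments as $n$ grows relative to $d$. They expand a fixed smooth kernel. A neighbor graph has no such kernel, since each edge depends discontinuously on the whole sample.

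Our lower bound uses the level-$k$ inequality argument of Boolean analysis [15]. Hypercontractivity plays a related role in the communication bounds of Dudeja and Hsu [16]. Conditioning on the positions of the other vertices is a familiar step for random geometric graphs [17].

## 3. The Proposed Framework of Leave-One-Out Local Scoring

### 3.1. A generic formulation

The rows of $X$ are independent copies of a random vector $p\in\mathbb R^d$.

**Assumption 1.** The number $m$ is fixed, and for a fixed $B\ge2$:

1. Every feature has mean $0$, variance $1$ and absolute value at most $B$.
2. The features form mutually independent groups of size at most $B$.
3. At least $d/B$ groups consist of one feature whose density has total variation at most $B$ on $\mathbb R$. These features are called *regular*.
4. $d^{1/B}\le n\le d^B$.

The group distributions are otherwise arbitrary. They may differ from each other, be discrete, or lie on manifolds. A feature that is alone in its group is called a *noise feature*.

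Let $y$ be a feature and $z$ the rest of its group. The *order* of the feature is the least $a\ge1$ with $\mathbb E[y\,z^{\otimes a}]\ne0$, and its *strength* is

$$\gamma=\frac1{a!}\big\|\mathbb E[y\,z^{\otimes a}]\big\|_F^2. \tag{1}$$

Polynomials in the bounded vector $z$ are dense in $L^2$, so the order is finite exactly when $\mathbb E[y\mid z]\not\equiv0$. A feature of order at least two is uncorrelated with every other feature.

### 3.2. Neighbor graphs and local scores

The neighbors of $p$ are the $m$ samples $p'$ with the smallest values of

$$D(p,p')=\varrho\|p'\|^2-2\langle p,p'\rangle .$$

The choice $\varrho=1$ gives the *Euclidean graph*, and $\varrho=0$ gives the *inner-product graph*. Both are directed and unweighted, and ties have probability zero. Put

$$v=\varrho\operatorname{Var}\|p\|^2+4\|\Sigma\|_F^2=\Theta(d),\qquad t=\sqrt{\frac{8\log n}{v}}. \tag{2}$$

Let $N^{(j)}(i)$ be the neighbors of sample $i$ after feature $j$ is deleted. The score of feature $j$ is

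$$T_j=\frac1{nm}\sum_{i=1}^n\ \sum_{k\in N^{(j)}(i)}X_{ij}X_{kj}. \tag{3}$$

**Algorithm 1** (Leave-one-out local scoring).

1. Compute $D(p_i,p_k)$ for all $i\ne k$.
2. For each $j$, subtract $\varrho X_{kj}^2-2X_{ij}X_{kj}$ from these values, find the sets $N^{(j)}(i)$, and evaluate (3).
3. Rank the features by decreasing score.

All $d$ graphs together take $O(n^2d)$ operations, the same order as one direct computation of all pairwise distances.

## 4. Analysis of the Local Score

### 4.1. Asymptotic expansion

We first consider a general label $y$ attached to a sample $(z,g)$, where $g$ is irrelevant.

**Theorem 1** (Correlation along the graph). *Let $g$ satisfy Assumption 1, and define $v,t$ from $g$ by (2). Let $(y,z)\in\mathbb R\times\mathbb R^s$ be independent of $g$, with $s\le B$, $|y|,\|z\|\le B^2$ and $\mathbb Ey^2=1$. Fix $a\ge1$, suppose that $\mathbb E[y\,z^{\otimes k}]=0$ for $0\le k<a$, and define $\gamma$ by (1).*

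*Take $n$ independent copies of $(y,z,g)$. Let*

$$T=\frac1{nm}\sum_i\sum_{k\in N(i)}y_iy_k$$

*be computed on the graph of the points $(z_i,g_i)$, and let $T^0$ be the same sum on the graph of the points $g_i$. For either graph type,*

$$\mathbb ET=(\gamma+o(1))\,t^a,\qquad \mathbb E\big(T-T^0-\gamma t^a\big)^2=o\big(t^{2a}+n^{-1}\big),$$

*and $\mathbb E(T^0)^2\le2/(nm)$. For the Euclidean graph, $\sqrt{nm}\,T^0$ converges in distribution to $\mathcal N(0,1)$.*

The theorem explains why feature $j$ is left out in (3). If it stays in the graph, we may take $z$ to be its whole group and $a=1$. The mean score is then $t(\sum_l\Sigma_{jl}^2+o(1))$. To leading order, this local score only reproduces the population version of the global score $\|x_j^\top X\|_2^2$ derived in [1, Sect. 4.1].

**Corollary 1** (Exact two-sample power). *In Theorem 1, use the Euclidean graph and let $y$ be a fair sign. Suppose that the conditional laws $P_\pm$ of $z$ are fixed and that their moments first differ at order $a$. Then*

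$$\gamma=\frac{\|\mathbb E_+z^{\otimes a}-\mathbb E_-z^{\otimes a}\|_F^2}{4\,a!}.$$

*If $\gamma\sqrt{nm}\,t^a\to\lambda\in[0,\infty]$, the test that rejects when $\sqrt{nm}\,T>\Phi^{-1}(1-\alpha)$ has limiting level $\alpha$ and limiting power $\Phi(\lambda-\Phi^{-1}(1-\alpha))$.*

This follows directly from Theorem 1. The statistic is that of Schilling and Henze, since $(1+T)/2$ is the fraction of edges joining equal labels.

### 4.2. Threshold analysis

**Theorem 2** (Selection threshold). *Let Assumption 1 hold. Suppose that the group of feature $j$ has a fixed distribution, and that the feature has order $a<\infty$ and strength $\gamma$. Put*

$$n_*=\frac{2\log d}{m\gamma^2}\left(\frac{v}{8a\log d}\right)^a .$$

1. *Use the Euclidean graph and fix $\varepsilon\in(0,1)$. If $n\ge(1+\varepsilon)n_*$, then with probability tending to one, $T_j$ exceeds the score of every noise feature. If $n\le(1-\varepsilon)n_*$, then with probability tending to one, at least $d^{\varepsilon/8}$ noise features have larger scores.*
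2. *For either graph type there are $C_1,C_2$ with the following property. Selecting the scores above $C_1\sqrt{\log d/n}$ selects each noise feature with probability at most $d^{-2}$. It selects feature $j$ with probability tending to one if $n\ge C_2n_*$.*

Suppose that there is a fixed number $\kappa$ of non-noise features, with fixed distributions and finite orders. By part 1, the largest of their values $n_*$ is the sharp threshold for recovering them as the $\kappa$ highest Euclidean scores.

### 4.3. Optimality analysis

We next ask whether another dissimilarity, or a more elaborate use of the graph, can do better.

**Theorem 3** (Information in a neighbor graph). *Let $p$ have $d$ i.i.d. coordinates with any distribution, and let $z$ consist of $s\le B$ of them. Suppose that:*

1. *The law of a label $y$ given $p$ has density $1+f(y,z)$ with respect to its marginal law, where $|f|\le B$.*
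2. *The label is independent of every set of fewer than $a$ coordinates.*

*Let $G$ be the $m$-nearest-neighbor graph of $n>m$ independent samples, with ties broken by sample index. The dissimilarity may be any measurable function that is invariant under permuting the coordinates of both arguments simultaneously. Then the mutual information satisfies*

$$I(G;y_1,\dots,y_n)\le C\left(\frac{\log n}{d}\right)^a\sum_{i=1}^n\mathbb E\deg_i^a, \tag{4}$$

*where $C$ depends only on $B$ and $a$.*

Call the graph *hub-free* if $\sum_i\mathbb E\deg_i^a=O(n)$. For $a=1$ and fixed $m$, this always holds.

**Corollary 2.** *In Theorem 3, suppose that $G$ is hub-free. Consider any test of independence between $y$ and $p$ that uses only $G$ and the labels.*

1. *If $n=o((d/\log d)^a)$, its power exceeds its level by at most $o(1)$.*
2. *If its level is at most $d^{-1/2}$ and $n=o(d^a/\log^{a-1}d)$, its power tends to zero.*

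*Proof.* Let $\alpha$ be the level and $\beta$ the power. Pinsker's inequality gives $\beta-\alpha\le\sqrt{I/2}$, and data processing gives $\beta\log(1/\alpha)\le I+\log2$. By (4), $I=o(1)$ in the first case and $I=o(\log d)$ in the second. ∎

**Theorem 4** (Absence of hubs). *Under Assumption 1, the inner-product graph is hub-free for every fixed $a$.*

## 5. Examples

#### Correlated features

For $a=1$ we have $\gamma=\sum_{l\ne j}\Sigma_{jl}^2$ and $n_*=v/(4m\gamma^2)$, which is linear in $d$.

#### Three clusters with identity covariance

Let two features be $\sqrt2(\cos\phi,\sin\phi)$, where $\phi$ is uniform on $\{\pi/12+2\pi k/3:k=0,1,2\}$. Let all others be independent and uniform on $[-\sqrt3,\sqrt3]$. Then $\Sigma=I$.

The two mixed third moments are $\pm1/2$, so both cluster features have $a=2$ and $\gamma=1/8$. For the Euclidean graph, $v=4.8d+O(1)$. Algorithm 1 therefore recovers them at the sharp threshold

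$$n_*\sim\frac{11.52\,d^2}{m\log d}.$$

#### Pure interactions

Keep the same noise. Give $a+1$ features the density $1+3^{-(a+1)/2}u_0u_1\cdots u_a$ with respect to the uniform law on $[-\sqrt3,\sqrt3]^{a+1}$. Each has order $a$ and strength $3^{-(a+1)}$.

After one of them is deleted, the remaining features are i.i.d., so Theorem 3 applies. Consider selecting this feature from its column and a hub-free graph on the other features, with a permutation-invariant dissimilarity and false selection probability at most $d^{-1/2}$. Corollary 2 and Theorems 2 and 4 show that $\Theta(d^a/\log^{a-1}d)$ samples are necessary and sufficient.

## 6. Conclusions

Under independent feature groups, a neighbor graph dominated by noise still reveals dependence of every finite order at polynomial sample size. We found the exact threshold for the Euclidean leave-one-out score. For pure interactions, we also showed that its rate is optimal among all statistics of symmetric hub-free graphs.

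The lower bound concerns the graph as a summary of the data. A search over tuples of raw features can use far fewer samples. Moreover, the Euclidean graph has hubs, so for $a\ge2$ the bound (4) leaves open whether another statistic could exploit them.

## Appendix A. Proof of Theorem 1

Primes denote independent copies, and $R=D(g,g')$. A sample whose neighbors are sought is a *query*. An event is *negligible* if its probability is $O(d^{-K})$ for every $K$. The estimates apply to every sequence of admissible distributions, and hence uniformly.

### A.1. The lower tail of the dissimilarity

**Lemma 1.**

(a) *If $|\zeta|\le B$ and its density has total variation at most $2B$, then*

$$\big|\mathbb Ee^{\mathrm i(\alpha\zeta^2+\beta\zeta)}\big|\le(1+\alpha^2+\beta^2)^{-c}.$$

(b) *Suppose that a $C^K$ function on a unit cube of fixed dimension is bounded by $\epsilon$, and its derivatives of order $K$ are bounded by $M\ge\epsilon$. Then its derivatives of order $k\le K$ are bounded by $C\epsilon^{1-k/K}M^{k/K}$.*

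*Proof.* (a) Write $\chi(\omega)$ for the expectation, with $\omega=(\alpha,\beta)$ and $r=\|\omega\|$. On $[-B,B]$, either the first or the second derivative of the phase has absolute value at least $cr$ throughout. Van der Corput's lemma [18, Ch. VIII] and integration by parts against the density give $|\chi|\le Cr^{-1/2}$. This proves the claim, and also $|\chi|\le1/2$, for $r$ at least some constant $r_0$.

For integers $k$, the inequality $|\sin kx|\le k|\sin x|$ gives $1-|\chi(k\omega)|^2\le k^2(1-|\chi(\omega)|^2)$. Taking $k=\lceil r_0/r\rceil$ yields $1-|\chi(\omega)|^2\ge cr^2$ for $0<r\le r_0$, which suffices.

(b) On a subcube of side $h=(\epsilon/M)^{1/K}$ containing the given point, the Taylor polynomial of degree $K-1$ at that point is bounded by $C\epsilon$. Equivalence of norms on polynomials bounds its derivatives of order $k$ by $C\epsilon h^{-k}$. ∎

Let $\bar g$ be the part of $g$ formed by the $d_0\ge d/B$ regular features. Call $g$ *typical* if $\operatorname{Var}(R\mid g)$, $g^\top\Sigma g$ and $\|\bar g\|^2$ are within $d^{3/4}$ of their respective means $v$, $\|\Sigma\|_F^2$ and $d_0$. Call a pair $(g_1,g_2)$ typical if both members are typical and $|\langle\bar g_1,\bar g_2\rangle|\le d^{3/4}$. Atypical vectors and pairs are negligible by Hoeffding's inequality.

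Fix a typical pair and put $R_i=D(g_i,g')$. For $\xi\in\mathbb R^2$ we have $\|\xi_1\bar g_1+\xi_2\bar g_2\|^2\ge d_0\|\xi\|^2/2$. By boundedness, at least $cd$ coordinates of this vector exceed $\|\xi\|/2$ in absolute value. Lemma 1(a) gives, for fixed $K$ and large $d$,

$$\big|\mathbb Ee^{\mathrm i(\xi_1R_1+\xi_2R_2)/\sqrt d}\big|\le(1+\|\xi\|^2/d)^{-cd}\le C_K(1+\|\xi\|)^{-K}. \tag{5}$$

Thus $(R_1,R_2)/\sqrt d$ has a density with bounded derivatives of every fixed order.

**Lemma 2.** *Fix $K$. Let $g$ be typical, let $F$ be the distribution function of $R$ given $g$, and let $n^{-K}\le q\le n^{-1/2}$. There are*

$$\theta_q=(1+o(1))\sqrt{2\log(1/q)/v},\qquad r_q=\mathbb E[R\mid g]-(1+o(1))v\theta_q$$

*such that $F(r_q)=q$ and*

$$\varphi(x):=F(r_q+x/\theta_q)/q\longrightarrow e^x$$

*locally uniformly, together with every fixed derivative.*

*Proof.* Condition on $g$ and let $\Lambda(\theta)=\log\mathbb Ee^{-\theta R}$ for $0\le\theta=O(t)$. Tilting by $e^{-\theta R}$ preserves independence and changes the law of each group by a density $1+O(\theta)$. Hence $\Lambda''=(1+o(1))v$. The tilted mean $M$ and the rate $J$ satisfy

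$$M=-\Lambda'=\mathbb ER-(1+o(1))v\theta,\qquad J=\theta\Lambda'-\Lambda=(1+o(1))v\theta^2/2.$$

Let $\rho_\theta$ be the tilted density of $(R-M)/\sqrt v$. The tilted regular densities have total variation at most $2B$, so the one-dimensional version of (5) still holds. By the central limit theorem and dominated Fourier inversion, $\rho_\theta$ converges uniformly to the standard normal density, with every fixed derivative. Undoing the tilt gives

$$F(M+x/\theta)=\frac{e^{-J}}{\theta\sqrt v}\int_{-\infty}^xe^u\rho_\theta\!\left(\frac u{\theta\sqrt v}\right)du .$$

For $\theta=\Theta(t)$ we have $\theta\sqrt v\to\infty$. Therefore $F(M+x/\theta)/F(M)\to e^x$ with derivatives, and $-\log F(M)=(1+o(1))v\theta^2/2$. By continuity, choose $\theta$ with $F(M)=q$. ∎

**Lemma 3.** *Let $R_{(1)}<R_{(2)}<\cdots$ be the dissimilarities from one sample to the others in the graph on $g$. If $0\le t\Delta\le1$, then*

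$$\mathbb P\Big(\min_{i\le m+1}(R_{(i+1)}-R_{(i)})\le\Delta\Big)\le C(t\Delta+1/n).$$

*Proof.* The variables $U_i=F(R_{(i)})$ are uniform order statistics. Except with probability $O(1/n)$, the query is typical and $U_1,\dots,U_{m+2}\in[n^{-2},n^{-1/2}]$. Lemma 2 with $q=U_{i+1}$ then shows that a gap at most $\Delta$ forces $U_i/U_{i+1}\ge1-Ct\Delta$. This ratio has distribution function $x^i$ on $[0,1]$. ∎

### A.2. One query

**Lemma 4.** *Let $A$ be the average label of the $m$ neighbors of an independent query $(y,z,g)$ among $n-1$ or $n-2$ samples. Then $\mathbb E[yA]=(\gamma+o(1))t^a$.*

*Proof.* Apply the conditional distribution function of the dissimilarity to its $(m+1)$-th smallest value. The result $U$ is a uniform order statistic, independent of the query. Given the query and $U$, the neighbors in random order are i.i.d. samples conditioned to lie below the $U$-quantile.

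Choose $K$ so that $n^{1-K}=o(t^a)$. At a cost $o(t^a)$, we may assume that $g$ is typical and $n^{-K}\le U\le n^{-1/2}$. Take $\theta=\theta_U$ and $\varphi$ from Lemma 2. They depend only on $(g,U)$.

Relative to its original law, the pair $(y',z')$ of a neighbor has density $\Psi(2\theta z,z')$, where

$$\Psi(\omega,z')=\varphi\big(b(\omega)+\langle\omega,z'\rangle-\theta\varrho\|z'\|^2\big)$$

and $b(\omega)$ is determined by $\mathbb E\Psi(\omega,z')=1$.

For $\|\omega\|\le1$, the value $b(\omega)$ is bounded, because $\varphi(0)=1$ and $\varphi$ is increasing. On the relevant compact set, $\varphi'$ is bounded below. Lemma 2 and implicit differentiation therefore show that $\Psi$ differs by $o(1)$ from

$$\Psi_0(\omega,z')=\frac{e^{\langle\omega,z'\rangle}}{\mathbb Ee^{\langle\omega,z'\rangle}}$$

in the $C^{a+1}$ norm in $\omega$, uniformly in $z'$.

Expand $\Psi$ at $\omega=0$. Terms of degree below $a$ vanish after multiplication by $y$ and averaging. Thus

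$$\mathbb E[yA\mid g,U]=\frac{(2\theta)^a}{a!}\left(\mathbb E\Big[yy'\frac{d^a}{dx^a}\Psi_0(xz,z')\Big|_{x=0}\Big]+o(1)\right).$$

The derivative equals $\langle z,z'\rangle^a$ plus a polynomial of degree below $a$ in $z'$. Averaging against $y'$ removes that polynomial, leaving $\mathbb E[yy'\langle z,z'\rangle^a]=a!\gamma$.

Finally, $2\theta_U/t$ is bounded on the retained event and tends to one in probability. ∎

### A.3. Two queries

The covariance between two queries must be small compared with $t^{2a}$. We first bound it by a small negative power of $d$, and then use smoothness to gain a further factor $d^{-a}$.

**Lemma 5.** *Let two independent queries search the same $n-2$ samples, and let $A_1,A_2$ be their average neighbor labels. They share a neighbor with probability $O(d^{-c})$, and*

$$\mathbb E[y_1A_1y_2A_2]=(\mathbb E[y_1A_1])^2+O(d^{-a-c}).$$

*Proof.* Fix a typical pair $(g_1,g_2)$. Allow the queries to have arbitrary coordinates $z_i=\sqrt d\,w_i$, with $w=(w_1,w_2)\in[-\frac12,\frac12]^{2s}$. Put $\Gamma(w)=\operatorname{Cov}(A_1,A_2)$. The dissimilarities to a sample are

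$$D_i=R_i+\varrho\|z'\|^2-2\sqrt d\,\langle w_i,z'\rangle=R_i+O(\sqrt d).$$

*Step 1: $\Gamma$ is small.* Let $q=n^{\delta-1}$ with $0<\delta<1/2$, and let $\mathcal E_i$ be the event that $D_i$ lies below its $q$-quantile. By Lemma 2, $\mathcal E_i$ implies

$$R_i-\mathbb ER_i\le-(1-o(1))\sqrt{2v\log(1/q)}.$$

Also $\operatorname{Var}(R_1-R_2)\ge4\|\bar g_1-\bar g_2\|^2\ge cv$, so $\operatorname{Var}(R_1+R_2)\le(4-c)v$. Bernstein's inequality for $R_1+R_2$ gives $\mathbb P(\mathcal E_1\cap\mathcal E_2)\le q^{1+c_1}$, with $c_1>0$ independent of $\delta$. Choose $\delta$ small enough that

$$n(q^{1+c_1}+q^2)=O(d^{-c}).$$

Up to a negligible event, at least $m$ samples fall in each $\mathcal E_i$. A common neighbor must then lie in $\mathcal E_1\cap\mathcal E_2$, which proves the first assertion.

For each sample and query $i$, record $(D_i,y')$ if $\mathcal E_i$ occurs, and a blank otherwise. Compare the joint law of the two records with the product of its marginals. They give masses at most $q^{1+c_1}$ and $q^2$ to two non-blank records. Since their marginals agree, their total variation distance is at most $4(q^{1+c_1}+q^2)$.

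The records for query $i$ determine $A_i$ outside a negligible event. Summing the distances over the samples gives

$$\sup_w|\Gamma(w)|\le Cd^{-c}. \tag{6}$$

*Step 2: $\Gamma$ is smooth.* We show that for every fixed $K$,

$$|\partial_w^\alpha\Gamma|\le C_Kd^{C_0}\quad(|\alpha|\le K),\qquad\text{with }C_0\text{ independent of }K. \tag{7}$$

Let $F_{12}$ be the joint distribution function of $(R_1,R_2)/\sqrt d$. Its density has bounded derivatives and is supported in a square of side $O(\sqrt d)$. Hence each fixed derivative of $F_{12}$ is $O(d)$.

Apply Lemma 1(b), with order $K^2$, on the unit square with upper right corner $u$. Monotonicity gives

$$|\partial^\alpha F_{12}(u)|\le C_Kd^{1/K}F_{12}(u)^{1-1/K}\qquad(|\alpha|\le K).$$

The same holds for the marginals.

For fixed thresholds, let $h_1,h_2,h_{12}$ be the probabilities that $D_1/\sqrt d$, $D_2/\sqrt d$, or both lie below their thresholds. Put $h=h_1+h_2-h_{12}$. Each of the three is an average over $z'$ of $F_{12}$, or of a marginal, at an affine function of $w$ with bounded slope. By Jensen's inequality, their $w$-derivatives of order at most $K$ are bounded by $C_Kd^{1/K}h^{1-1/K}$.

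For $n'=n-O(1)$, the derivatives of $(1-h)^{n'}$ of order at most $K$ are therefore bounded by

$$C_K\sum_{i=0}^K\big(nd^{1/K}h^{1-1/K}\big)^ie^{-nh/2}\le C_Knd. \tag{8}$$

Now write

$$\mathbb E[A_1A_2]=m^{-2}\sum_{k,l}\mathbb E\big[y_ky_l\mathbf 1\{k\in N(1),\,l\in N(2)\}\big].$$

Condition on the $(y,z)$ parts of samples $k,l$, and on the vector $x$ of their scaled dissimilarities to both queries. This vector has four entries, or two if $k=l$. The conditional probability of the event is a sum of boundedly many multinomial terms

$$h_{12}^{i_0}(h_1-h_{12})^{i_1}(h_2-h_{12})^{i_2}(1-h)^{n'},$$

with $i_0+i_1+i_2\le2m$ and coefficients at most $n^{2m}$. The thresholds and the list of terms depend on $x$ but not on $w$. By (8), the derivatives of this sum are bounded by $C_Kn^{2m+1}d^2$.

The conditional density of $x$ is a product of translates of the density in (5). It has bounded $w$-derivatives and is supported in a fixed box of volume $O(d^2)$. Integrating and summing over $k,l$ bounds the derivatives of $\mathbb E[A_1A_2]$ by $C_Kn^{2m+3}d^4$. The same argument applies to $\mathbb EA_i$. Since $n\le d^B$, (7) follows.

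*Step 3: cancellation.* Apply Lemma 1(b) to (6) and (7), with $K$ large. All derivatives of $\Gamma$ of order $2a$ are then $O(d^{-c})$, for a smaller $c$.

At the actual queries, $\|w\|=O(d^{-1/2})$. Thus $\Gamma(w)$ differs by $O(d^{-a-c})$ from its Taylor polynomial of degree $2a-1$ at zero. Every monomial of that polynomial has degree below $a$ in $z_1$ or in $z_2$, so it vanishes when averaged against $y_1y_2$.

The difference to be bounded is $\mathbb E[y_1y_2\Gamma]$, and atypical pairs are negligible. This proves the second assertion. ∎

### A.4. Labels independent of the graph

Call a graph of out-degree $m$ *$\delta$-spread* if $\sum_i\deg_i^2\le n^2d^{-\delta}$ and at most $nd^{-\delta}$ edges have their reverse in the graph.

**Lemma 6.** *For some $\delta>0$, the Euclidean graph on $g$ is $\delta$-spread with probability tending to one.*

*Proof.* Lemma 5 with $z=0$ gives $\mathbb E\sum_i\deg_i^2\le Cn+Cn^2d^{-c}$.

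Put $u=\sqrt{2v\log n}$ and fix a small $\epsilon>0$. Call a sample *central* if $\|g\|^2<d-\epsilon u$. By Hoeffding's inequality this has probability at most $n^{-c}$.

By Lemma 2 with $q=n^{\epsilon-1}$, all neighbors of a typical query satisfy $R\le d-(1-\epsilon)u$, up to a negligible event. A non-central sample with this property has

$$2\langle g,g'\rangle\ge(1-2\epsilon)u. \tag{9}$$

Regular features have bounded densities, so $\operatorname{Var}\|g'\|^2\ge cd$. Hence the left side of (9) has conditional variance $4g^\top\Sigma g\le(1-c)v$. For small $\epsilon$, Bernstein's inequality bounds the probability of (9) by $n^{-1-c}$.

Thus the expected number of edges entering non-central samples is $O(n^{1-c})$. A reciprocated edge either leaves a central sample, or its reverse enters a non-central sample. Markov's inequality completes the proof. ∎

**Lemma 7.** *Let $y_1,\dots,y_n$ be i.i.d. and bounded by a constant, with mean $0$ and variance $1$. Fix a directed graph without loops.*

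(a) *If the out-degrees are at most $2m$ and there are at most $\epsilon n$ edges, then for any signs on the edges,*

$$\mathbb P\Big(\Big|\sum_{i\to k}\pm y_iy_k\Big|>u\sqrt n\Big)\le2e^{-cu^2/\epsilon}.$$

(b) *If the graph is $\delta$-spread, then $Z=(nm)^{-1/2}\sum_{i\to k}y_iy_k$ converges to $\mathcal N(0,1)$. For fixed $\beta>0$,*

$$\mathbb P\big(Z>\sqrt{2\beta\log d}\big)=d^{-\beta+o(1)}.$$

*Proof.* Every induced subgraph has a vertex of degree at most $4m$. We can therefore order the vertices so that each has at most $4m$ edges to or from earlier ones. The sum becomes a martingale $\sum_iy_iS_i$, where $S_i$ is a bounded signed sum of earlier labels. At most $\epsilon n$ increments are not identically zero, so Azuma's inequality gives (a).

For (b), let $V=\sum_iS_i^2$. Then $\mathbb EV=nm+O(nd^{-\delta})$. Changing $y_k$ changes $V$ by at most $C\deg_k$. By McDiarmid's inequality, $V=nm(1+O(d^{-\delta/4}))$ outside an event $\mathcal B$ of probability at most $2e^{-cd^{\delta/2}}$.

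For $|\lambda|\le\log d$, put

$$\Xi=\sum_i\log\mathbb E\big[e^{\lambda y_iS_i/\sqrt{nm}}\mid\text{earlier labels}\big]=\frac{\lambda^2V}{2nm}+o(1).$$

We have $\mathbb Ee^{\lambda Z-\Xi}=1$, $\Xi\ge0$ and $\mathbb Ee^{2\lambda Z}\le e^{C\lambda^2}$. By Cauchy–Schwarz, $\mathcal B$ contributes $o(1)$ to both $\mathbb Ee^{\lambda Z}$ and $\mathbb Ee^{\lambda Z-\Xi}$. Off $\mathcal B$, $\Xi=\lambda^2/2+o(1)$. Hence

$$\mathbb Ee^{\lambda Z}=(1+o(1))e^{\lambda^2/2}.$$

Fixed $\lambda$ gives normality. The Gärtner–Ellis theorem [19, Sect. 2.3], applied to $Z/\sqrt{\log d}$ at speed $\log d$ with limiting cumulant function $x^2/2$, gives the tail estimate. ∎

### A.5. Completion of the proof

Let $A_i$ and $A_i^0$ be the average neighbor labels in the graphs on $(z,g)$ and on $g$. Put $\xi_i=y_i(A_i-A_i^0)$, so that $T-T^0=n^{-1}\sum_i\xi_i$.

The labels are independent of the second graph. Hence $\mathbb ET^0=0$ and $\mathbb E(T^0)^2\le2/(nm)$. Lemma 4 gives

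$$\mathbb ET=\mathbb E\xi_1=(\gamma+o(1))t^a. \tag{10}$$

Call a sample *stable* if its first $m+1$ neighbors are the same, in the same order, for both dissimilarities. These differ by $O(1)$, so Lemma 3 shows that a given sample is unstable with probability $o(1)$. In particular, $\mathbb E\xi_1^2=o(1)$.

Define $\xi_1^-,\xi_2^-$ by searching only among samples $3,\dots,n$. If sample 1 is stable, then $\xi_1=\xi_1^-=0$. Thus $\xi_1\ne\xi_1^-$ requires that sample 1 be unstable and that sample 2 be among its at most $2m$ neighbors in the two graphs. By exchangeability this has probability $o(1/n)$. The same holds for $\xi_2$, so

$$\mathbb E\xi_1\xi_2=\mathbb E\xi_1^-\xi_2^-+o(1/n).$$

Expand $\xi_1^-\xi_2^-$. Any term involving the graph on $g$ has mean zero, because the corresponding query label is centered and independent of the other factors. Lemmas 4 and 5 evaluate the remaining term as $(\gamma^2+o(1))t^{2a}$. Therefore

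$$\mathbb E(T-T^0)^2=(\gamma^2+o(1))t^{2a}+o(1/n).$$

Together with (10), this proves the mean square estimate. Lemmas 6 and 7(b), applied conditionally on the graph on $g$, give the Gaussian limit. ∎

## Appendix B. Proof of Theorem 2

Deleting $o(d)$ features in whole groups preserves Assumption 1, with a larger $B$, and changes $t$ by a factor $1+o(1)$. Put $Z_l=\sqrt{nm}\,T_l$. Theorem 1 gives

$$Z_j=(1+o_P(1))\gamma\sqrt{nm}\,t^a+O_P(1). \tag{11}$$

The quantity $\gamma^2nm\,t^{2a}$ increases with $n$. At $n=\lambda n_*$, for fixed $\lambda>0$, it equals $(2\lambda+o(1))\log d$.

For a noise feature $l$, the column $x_l$ is independent of the graph $G^{(l)}$ built without it. Lemma 7(a) and (11) therefore prove part 2.

For part 1, put $\eta=\varepsilon/4$. Choose a set $J$ of $\lfloor d^{1-\eta}\rfloor$ noise features, and let $G^J$ be the Euclidean graph built without them.

*Comparison of the graphs.* The dissimilarity from $i$ to $k$ used in $G^{(l)}$, minus that used in $G^J$, equals

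$$|J|+\sum_{r\in J}(X_{kr}^2-1-2X_{ir}X_{kr})+O(1).$$

By Hoeffding's inequality, up to a negligible event this is within $\Delta=d^{(1-\eta)/2}\log d$ of $|J|$, for all $i\ne k$ and all $l$. All the graphs then agree at every vertex whose $m$-th gap in $G^J$ exceeds $2\Delta$.

By Lemma 3 and Markov's inequality, with probability tending to one there are at most $nd^{-c}$ exceptional vertices. Changing their outgoing edges changes the Euclidean norm of the degree vector, and the number of reciprocated edges, by $O(nd^{-c})$. Together with Lemma 6, this gives $\delta>0$ such that, with probability tending to one:

- $G^J$ and all the graphs $G^{(l)}$ are $\delta$-spread;
- every $G^{(l)}$ differs from $G^J$ in at most $nd^{-\delta}$ edges.

*Upper bound on the noise scores.* By Lemma 7(b), for each noise feature,

$$\mathbb P\Big(G^{(l)}\text{ is }\delta\text{-spread},\ Z_l>\sqrt{2(1+\eta)\log d}\Big)\le d^{-1-\eta+o(1)}.$$

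A union bound shows that, with probability tending to one, no noise score exceeds this level. With (11), this proves success for $n\ge(1+\varepsilon)n_*$.

*Lower bound on the noise scores.* For $l\in J$, let $Z_l^J$ be the normalized score of $x_l$ on $G^J$. Given $G^J$, these scores are independent. When $G^J$ is $\delta$-spread, each exceeds $\sqrt{2(1-2\eta)\log d}$ with probability $d^{-1+2\eta+o(1)}$. By Chebyshev's inequality, at least $d^{\eta/2}$ of them do so with probability tending to one.

The pair $(G^{(l)},G^J)$ is independent of $x_l$. When these graphs differ in at most $nd^{-\delta}$ edges, Lemma 7(a) bounds the conditional probability of $|Z_l-Z_l^J|>1$ by $2e^{-cd^\delta}$. After a union bound, at least $d^{\varepsilon/8}$ noise features satisfy

$$Z_l\ge\sqrt{2(1-\varepsilon/2)\log d}-1$$

with probability tending to one. By (11), these scores exceed $Z_j$ when $n\le(1-\varepsilon)n_*$. ∎

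## Appendix C. Proof of Theorem 3

**Lemma 8** (Level-$k$ inequality). *Let $p$ have i.i.d. coordinates. Let $h$ be a function of $k$ variables, bounded by a constant, with mean zero in each variable separately. For an event $Q$ of positive probability, put $\ell=1+\log(1/\mathbb P(Q))$. Then, summing over increasing $k$-tuples of coordinates,*

$$\sum_S\big(\mathbb E[h(p_S)\mid Q]\big)^2\le C\ell^k .$$

*Proof.* Put $b_S=\mathbb E[h(p_S)\mid Q]$ and $W=\sum_Sb_Sh(p_S)$. Let $H_S$ be the alternating sum of the $2^k$ values of $h$ obtained by replacing subsets of the coordinates in $S$ with those of $p'$. Then $\mathbb E[H_S\mid p]=h(p_S)$.

Swapping coordinate $r$ of $p$ and $p'$ preserves their joint law and changes the sign of $H_S$ exactly when $r\in S$. For independent fair signs $\sigma_r$ and $q\ge2$, it follows that

$$\|W\|_q\le\Big\|\sum_Sb_SH_S\prod_{r\in S}\sigma_r\Big\|_q\le Cq^{k/2}\|b\|_2 .$$

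The first inequality is Jensen's. The second uses Bonami's inequality conditionally on $p,p'$: a degree-$k$ polynomial $P$ in fair signs satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ [15, Ch. 9].

By Hölder's inequality, $\|b\|_2^2=\mathbb E[W\mid Q]\le\|W\|_q\,\mathbb P(Q)^{-1/q}$. Take $q=2\ell$. ∎

Let $\mathcal D_i$ consist of all samples and labels other than the $i$-th. The labels are independent, so the chain rule gives

$$I(G;y_1,\dots,y_n)=\sum_iI(y_i;G,y_1,\dots,y_{i-1})\le\sum_iI(y_i;G,\mathcal D_i). \tag{12}$$

Given $\mathcal D_i$, partition the possible positions of sample $i$ into cells according to the graph they produce. Let $Q$ be the cell containing its actual position, let $\mathbb P(Q)$ be the mass of that cell, and put $\ell_i=1+\log(1/\mathbb P(Q))$.

Given $(G,\mathcal D_i)$, the label $y_i$ has density $u\mapsto1+\mathbb E[f(u,z)\mid p\in Q]$ with respect to its marginal law $P_y$. Relative entropy is at most chi-square divergence, so

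$$I(y_i;G,\mathcal D_i)\le\int\mathbb E_Q\big(\mathbb E[f(u,z)\mid p\in Q]\big)^2\,P_y(du). \tag{13}$$

Fix $u$ and take the Hoeffding decomposition of $f(u,\cdot)$. It has at most $2^s$ components, each bounded by $2^sB$ and centered in each of its variables. By the second hypothesis, for almost every $u$ only components with $k\ge a$ variables occur.

Let $h$ be such a component. Permuting the features of all samples preserves their joint law and the graph. Hence $\mathbb E_Q(\mathbb E[h(p_S)\mid Q])^2$ does not depend on $S$. Averaging over the $\binom dk$ tuples, Lemma 8 and boundedness show that it is at most

$$C\,\mathbb E\min\{1,(\ell_i/d)^k\}\le C\,\mathbb E(\ell_i/d)^a .$$

Thus the right side of (13) is at most $Cd^{-a}\mathbb E\ell_i^a$.

Given $\mathcal D_i$, the graph is determined by the in-neighbors and out-neighbors of $i$. Indeed, any other vertex that chooses $i$ drops its $m$-th choice among the remaining samples, and otherwise keeps its choices. There are therefore at most $n^r$ cells with $\deg_i=r$. For $x\ge0$,

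$$\mathbb P\big(\ell_i>1+2\deg_i\log n+x\big)\le\sum_{r\ge1}n^rn^{-2r}e^{-x}\le e^{-x}.$$

Consequently $\mathbb E\ell_i^a\le C(\log n)^a\,\mathbb E\deg_i^a$. Substitution into (13) and (12) proves (4). ∎

## Appendix D. Proof of Theorem 4

We use Cramér's theorem in the following form [20]. If $S$ is a sum of independent, centered, uniformly bounded variables with variance $\sigma^2\to\infty$, then

$$\mathbb P(S\le-x\sigma)=(1+o(1))\Phi(-x)$$

uniformly for $0\le x\le\sigma^{1/4}$.

For $\varrho=0$, the dissimilarity is symmetric and centered. Let $F_p$ be its distribution function given the query $p$. If $p$ is typical in the sense of Appendix A, the variance is $v(1+O(d^{-1/4}))$. Hence

$$F_p(-x\sqrt v)=(1+o(1))\Phi(-x)\qquad(0\le x\le\log d). \tag{14}$$

Fix $r\le a$ and put $U_k=F_{p_k}(D(p_k,p_1))$ for $k=2,\dots,r+1$. Given $p_1$, these variables are independent.

For $1/n\le u\le1/8$, choose $x$ with $\Phi(-x)=2u$. If $p_k$ is typical and $U_k\le u$, then (14) forces $D(p_k,p_1)\le-x\sqrt v$. For typical $p_1$, symmetry and (14) bound the probability of this event by $3u$. Since atypical samples are negligible,

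$$\mathbb P(U_k\le u\mid p_1)\le8u\qquad(u\ge1/n)$$

for typical $p_1$. It follows that $\mathbb E[e^{-nU_k/(2r)}\mid p_1]\le C/n$.

If $1\in N(k)$, fewer than $m$ of the remaining $n-r-1$ samples beat sample 1 for query $k$. Given $p_1,\dots,p_{r+1}$, their number is binomial with success probability $U_k$. The conditional probability that all $r$ queries choose sample 1 is therefore at most

$$Ce^{-n\max_kU_k/2}\le C\prod_ke^{-nU_k/(2r)}.$$

Its expectation is $O(n^{-r})$. Thus the $r$-th factorial moment of the in-degree is bounded for every $r\le a$, and $\mathbb E\deg_1^a=O(1)$. ∎
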